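# A LOWER BOUND ANALYSIS FOR ACCELERATED STOCHASTIC GRADIENT METHODS: FROM PRESCRIBED TO ADAPTIVE LEARNING RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article [LO19] showed that Nesterov's method with stochastic gradients and a decreasing learning rate converges at a rate close to the optimal $k^{-1/2}$. We determine how close one can get when the number of iterations is not known in advance. We study the worst-case expected error in unconstrained smooth convex minimization, with unbiased gradient errors of bounded variance. Call a method *non-forgetting* if its output is a combination of the observed gradients in which no weight falls below a fixed fraction of its earlier values. This includes the method of [LO19], and SGD with arbitrary nonnegative learning rates, momentum and running averages. With prescribed weights, a rate $r_k$ such that $kr_k$ is nondecreasing is attainable if and only if $\sum(kr_k)^{-2}<\infty$. The lower bound holds in dimension one, and the method of [LO19] attains every such rate. With weights that may depend on the gradients, the best rate is exactly $\sqrt{\log\log k/k}$. This second lower bound holds for infinitely many $k$, in infinite dimension, with noise whose law varies in time.

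## 1. Introduction

In [LO19], Laborde and Oberman discretized a variant of the differential equation of [SBC14] with a decreasing time step $h_k$, and obtained an accelerated stochastic gradient descent (SGD). For convex smooth objectives and $h_k=k^{-\alpha}$, $\alpha\in(3/4,1)$, their Lyapunov analysis gives the rate $k^{2\alpha-2}$. The later version [LO20] reaches $\log k/\sqrt k$ at $\alpha=3/4$. The optimal rate is $1/\sqrt k$ [NY83], and accelerated methods attain it when they are tuned to a known number of iterations [Lan12].

The remaining gap could come from the Lyapunov function, from the choice of schedule, or from the method. We show that the Lyapunov bound is tight, and that a better schedule lowers the factor $\log k$ to slightly more than $\sqrt{\log k}$, but no further. The same limit holds for all prescribed learning rates, momentum coefficients and running averages. If these may depend on the observed gradients, the factor drops to $\sqrt{\log\log k}$, and again no further.

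**Outline of approach.** Taking $x_0=0$, we write the output of a method as
$$x_k=-\sum_{i<k}H_{k,i}\,\tilde g_i, \tag{1}$$
where $\tilde g_i$ is the $i$-th stochastic gradient. In a momentum method, $H_{k,i}$ does not decay as $k$ grows. Noise which has entered the iterate therefore stays there, unless the objective pushes it out. An objective with a small slope does not push it out in time, but still charges for it.

For prescribed weights, this argument gives a lower bound at each $k$. We then use Hardy's inequality to combine the bounds for different $k$.

An adaptive method can wait for evidence of a slope before it moves. We show that a method with a good rate must act on evidence which pure noise also produces from time to time. These false alarms accumulate, and this is the source of the iterated logarithm. The matching upper bound comes from a Lyapunov function in which the learning rate is a state variable. The results are summarized in Figure 1.

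| Class of methods | Attainable worst-case rates | Reference |
|---|---|---|
| Non-forgetting, prescribed | $O(r_k)$ if and only if $\sum(kr_k)^{-2}<\infty$ | Corollary 4.5 |
| Non-forgetting, adaptive | $O(\sqrt{\log\log k/k})$, but not $o(\sqrt{\log\log k/k})$ | Propositions 5.2 and 6.4 |
| Unrestricted | $O(1/\sqrt k)$, which is optimal | classical, see Remark 4.6 |

**Figure 1.** Rates in expectation without knowledge of the horizon, for unconstrained smooth convex problems on $\ell^2$. In the first line, $kr_k$ is nondecreasing.

For example, the rate $\sqrt{\log k/k}\,(\log\log k)^p$ is attainable with prescribed weights exactly when $p>1/2$.

**Discussion of the accelerated method.** For the method of [LO19], we prove that the Lyapunov bound is the true worst-case error up to a universal constant. This holds for every nonincreasing schedule with $h_0\le1/\sqrt L$, once the total time has reached $1/\sqrt L$ (Proposition 4.2). For power schedules it gives Figure 2. In particular, the logarithm in [LO20] cannot be removed.

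| $\alpha$ | $[0,3/4)$ | $3/4$ | $(3/4,1)$ | $1$ |
|---|---|---|---|---|
| Worst-case error | $k^{1-2\alpha}$ | $\log k/\sqrt k$ | $k^{2\alpha-2}$ | $(\log k)^{-2}$ |

**Figure 2.** Exact order of the worst-case error of accelerated SGD with $h_k=h_0(k+1)^{-\alpha}$. The lower bounds hold in dimension one.

**Remark 1.1** (scope of the results). The worst instance may depend on $k$. For prescribed weights, Corollary 3.3 also provides a single instance on $\ell^2$. Projections, weight decay, dual averaging and coordinatewise preconditioning are not covered by the lower bounds. We do not know whether the adaptive lower bound holds for identically distributed noise, and we make no claim about it in fixed dimension.

### 1.1. Other related work

The closest results concern the last iterate of SGD. For Lipschitz convex functions, the standard learning rates lose a logarithm [HLPR19], even in dimension one [BCC26], and also with constant momentum [LLO22]. Jain, Nagaraj and Netrapalli [JNN19] removed this loss for a known horizon and conjectured that knowing the horizon is necessary. Kornowski and Shamir [KS26] proved the conjecture, with a polylogarithmic lower bound for every prescribed schedule. In the smooth case, Grimmer and Shen [GS26] compute the exact worst case of the last iterate of plain SGD in high dimension, for prescribed steps up to $3/(2L)$. Almost sure lower bounds are given in [OPW26].

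On a bounded domain, averaging removes the last-iterate loss. The obstruction studied here is different: it uses the absence of constraints, and it survives averaging, arbitrary momentum and adaptivity. In online learning, it is known that mirror descent with decreasing steps can be worse than dual averaging on unbounded domains [OP18, FHPF22]. Carmon and Hinder [CH24] prove lower bounds when the distance to the minimizer is unknown and the horizon is known. Here the situation is reversed.

Several of our tools are borrowed. The Huber function is the worst case for gradient descent in [DT14]. Hiding a gradient behind a rare event is an idea from [ACD+23]. The false alarm argument is in the spirit of Farrell's bound for sequential tests [Far64] and of [CH24]. Using an earlier iterate as comparator comes from [SZ13], and learning rates driven by the distance travelled appear in [PDF20, IHC23].

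### 1.2. Notations and organization

We work in the real Hilbert space $\ell^2$, with norm $|\cdot|$, and identify $\mathbb R$ with its first coordinate. The constants $L,R,\sigma>0$ are fixed. Objectives are convex with $L$-Lipschitz gradient, and have a minimizer $x^*$ with $|x^*|\le R$. We write $f^*=f(x^*)$ and $\Delta(x)=f(x)-f^*$.

For $\epsilon>0$, the Huber function $\phi_\epsilon(s)$ equals $Ls^2/2$ if $|s|\le\epsilon/L$, and $\epsilon|s|-\epsilon^2/(2L)$ otherwise. Both $\phi_\epsilon$ and $x\mapsto\phi_\epsilon(|x|)$ are convex and $L$-smooth, and
$$|\phi_\epsilon'|\le\epsilon,\qquad \phi_\epsilon(s)\ge\max\Big\{0,\ \epsilon|s|-\frac{\epsilon^2}{2L}\Big\}. \tag{2}$$

Section 2 defines the class of methods. Section 3 gives the lower bound for prescribed weights, and Section 4 applies it to accelerated SGD. Sections 5 and 6 contain the lower and upper bounds in the adaptive case.

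## 2. Methods and derivation of their weights

### 2.1. Non-forgetting methods

**Definition 2.1.** A *method* starts at $x_0=0$. At step $i\ge0$ it chooses a point $y_i$ and receives $\tilde g_i=\nabla f(y_i)+e_i$, where, conditionally on the past,
$$\mathbb E[e_i]=0,\qquad \mathbb E[|e_i|^2]\le\sigma^2 .$$
The query $y_k$ and the output $x_k$ are measurable functions of $\tilde g_0,\dots,\tilde g_{k-1}$ and of an independent random seed. They may depend on $L,R,\sigma$. The worst-case error is
$$\mathrm{Err}_k=\sup\ \mathbb E[f(x_k)]-f^*,$$
where the supremum runs over objectives and error processes.

**Definition 2.2.** Let $c\in(0,1]$. A method is *$c$-non-forgetting* if its outputs have the form (1), with real weights $H_{k,i}$ that are measurable functions of the seed and of $\tilde g_0,\dots,\tilde g_{k-1}$, and
$$|H_{k,i}|\ge c\,|H_{j,i}|\qquad\text{for all } i<j\le k. \tag{3}$$
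It is *non-forgetting* if this holds for some $c$. The weights are *prescribed* if they are deterministic numbers, and *adaptive* in general. The query points are not restricted.

**Lemma 2.3.** *Let $\eta_k,\beta_k\ge0$ and $\theta_k\in[0,1]$ depend arbitrarily on $\tilde g_0,\dots,\tilde g_k$, and let $x_{-1}=x_0=\bar x_0=0$. Both of the output sequences*
$$x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-\eta_k\tilde g_k,\qquad \bar x_{k+1}=(1-\theta_k)\bar x_k+\theta_kx_{k+1}$$
*are $1$-non-forgetting.*

*Proof.* By induction, $x_k-x_{k+1}$ is a nonnegative combination of the $\tilde g_i$. So the weights $H_{k,i}$ of $x_k$ are nonnegative and nondecreasing in $k$. A second induction shows that the weights of $\bar x_k$ satisfy $0\le\bar H_{k,i}\le H_{k,i}$. Hence $\bar H_{k+1,i}-\bar H_{k,i}=\theta_k(H_{k+1,i}-\bar H_{k,i})\ge0$. □

This covers SGD, Polyak's and Nesterov's momentum, momentum restarts, growing mini-batches and scalar AdaGrad.

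### 2.2. Accelerated SGD

Given time steps $h_k$, set $t_{-1}=h_0$ and $t_k=t_{k-1}+h_k$. The method of [LO19, Section 5.5] is
$$
\text{(A-SGD)}\qquad
\begin{cases}
y_k=(1-\lambda_k)x_k+\lambda_kv_k, & \lambda_k=2h_k/t_k,\\
x_{k+1}=y_k-\dfrac{h_k}{\sqrt L}\,\tilde g_k,\\[4pt]
v_{k+1}=v_k-\dfrac{h_kt_k}{2}\,\tilde g_k,
\end{cases}
$$
with $v_0=x_0$. We have shifted the clock by $h_0$, as [LO19] does for constant steps. A schedule is *admissible* if $0<h_k\le\min\{1/\sqrt L,\,t_{k-1}\}$, which ensures $\lambda_k\le1$. Every positive nonincreasing schedule with $h_0\le1/\sqrt L$ is admissible.

**Proposition 2.4.** *For an admissible schedule, (A-SGD) is $h_0\sqrt L$-non-forgetting. Its weights are*
$$H_{k,i}=\Pi_{k,i}\frac{h_i}{\sqrt L}+(1-\Pi_{k,i})\frac{h_it_i}{2},\qquad \Pi_{k,i}:=\prod_{l=i+1}^{k-1}(1-\lambda_l)\le\frac{t_i^2}{t_{k-1}^2}. \tag{4}$$

*Proof.* We have $H_{i+1,i}=h_i/\sqrt L$ and, for $k>i$, $H_{k+1,i}=(1-\lambda_k)H_{k,i}+\lambda_kh_it_i/2$. This gives the formula. The bound on $\Pi_{k,i}$ follows from $1-\lambda_l\le(t_{l-1}/t_l)^2$.

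As $k$ grows, $H_{k,i}$ moves monotonically from $h_i/\sqrt L$ towards $h_it_i/2$. The ratio of the second number to the first is $t_i\sqrt L/2\ge h_0\sqrt L$, which proves (3). □

## 3. Abstract lower bound: prescribed weights

For prescribed weights, define
$$T_k=\sum_{i<k}|H_{k,i}|,\qquad S_k=R^2+\sigma^2\sum_{i<k}H_{k,i}^2,\qquad \mathcal L_k=\frac{S_k}{12T_k+6/L}.$$
We first bound the error at a single time. This step does not use (3).

**Lemma 3.1.** *For a method of the form (1) with prescribed weights, $\mathrm{Err}_k\ge\mathcal L_k$. The bound holds for a Huber function on $\mathbb R$ with i.i.d. Gaussian errors.*

*Proof.* Take $f(x)=\phi_\epsilon(x-R)$ and $e_i\sim N(0,\sigma^2)$, and let $Z=R+\sum_{i<k}H_{k,i}e_i$. Then $\mathbb E[Z^2]=S_k$ and $\mathbb E[Z^4]\le3S_k^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{S_k/3}$.

Since $|f'|\le\epsilon$, we have $|x_k-R|\ge|Z|-\epsilon T_k$, whatever the query points. By (2),
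$$\mathbb E[f(x_k)]\ge\epsilon\sqrt{S_k/3}-\epsilon^2\Big(T_k+\frac1{2L}\Big).$$
The maximum of the right-hand side over $\epsilon>0$ is $\mathcal L_k$. □

Next we show that these bounds cannot all be small. We use Hardy's inequality [HLP52, Theorem 326]: for nonnegative $a_i$,
$$\sum_{k\ge1}\Big(\frac1k\sum_{i<k}a_i\Big)^2\le4\sum_{i\ge0}a_i^2 .$$

**Proposition 3.2.** *Every $c$-non-forgetting method with prescribed weights satisfies*
$$\sum_{k\ge1}\frac1{k^2\,\mathrm{Err}_k^2}\le\sum_{k\ge1}\frac1{k^2\mathcal L_k^2}\le\frac{4608}{c^2\sigma^2R^2}+\frac{119}{L^2R^4}.$$

*Proof.* For $m\ge0$, let $I_m=\{k\ge1:2^mR^2\le S_k<2^{m+1}R^2\}$. These sets partition the positive integers. If $K\in I_m$, then (3) and Hardy's inequality give
$$\sum_{k\le K}\frac{T_k^2}{k^2}\le\frac1{c^2}\sum_{k\le K}\Big(\frac1k\sum_{i<k}|H_{K,i}|\Big)^2\le\frac4{c^2}\sum_{i<K}H_{K,i}^2\le\frac{2^{m+3}R^2}{c^2\sigma^2}.$$
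Taking the supremum over $K\in I_m$, we obtain
$$\sum_{k\in I_m}\frac{T_k^2}{k^2S_k^2}\le\frac{8\cdot2^{-m}}{c^2\sigma^2R^2}.$$
Sum over $m$, and use $\mathcal L_k^{-2}\le288\,T_k^2/S_k^2+72/(L^2R^4)$. □

The instances for different $k$ can be merged into one.

**Corollary 3.3.** *Consider a non-forgetting method with prescribed weights, and let $r_k>0$ satisfy $\sum(kr_k)^{-2}=\infty$. There is a single objective on $\ell^2$, with i.i.d. Gaussian errors, such that*
$$\limsup_{k\to\infty}\frac{\mathbb E[f(x_k)]-f^*}{r_k}=\infty .$$

*Proof.* By Proposition 3.2, there are $k_1<k_2<\cdots$ with $\mathcal L_{k_j}\ge j4^jr_{k_j}$. Let
$$f(x)=\sum_{j\ge1}\phi_{\epsilon_j}\big(x^{(j)}-2^{-j}R\big),$$
and let the $j$-th coordinates of the errors be independent $N(0,4^{-j}\sigma^2)$ variables. This is an admissible instance with $f^*=0$.

Apply the proof of Lemma 3.1 to coordinate $j$ at time $k_j$. It replaces $S_{k_j}$ by $4^{-j}S_{k_j}$. For the corresponding optimal $\epsilon_j$, we get $\mathbb E[f(x_{k_j})]\ge4^{-j}\mathcal L_{k_j}\ge jr_{k_j}$. □

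## 4. Applications to accelerated SGD

### 4.1. The Lyapunov bound is tight

Define
$$U_k=\frac{R^2+\sigma^2\sum_{i<k}h_i^2t_i^2}{t_{k-1}^2}.$$
The following estimate is the Lyapunov bound of [LO19]. Since our clock is shifted, we prove it in Appendix A.

**Proposition 4.1.** *For an admissible schedule, (A-SGD) satisfies*
$$\mathrm{Err}_k\le\frac{\frac52R^2+\sigma^2\sum_{i<k}h_i^2t_i^2}{t_{k-1}^2}.$$

**Proposition 4.2.** *Let $h_k$ be nonincreasing with $h_0\le1/\sqrt L$. For every $k\ge1$ such that $t_{k-1}\ge1/\sqrt L$, (A-SGD) satisfies*
$$2^{-16}\,U_k\le\mathcal L_k\le\mathrm{Err}_k\le\tfrac52\,U_k .$$

*Proof.* Only the first inequality remains to be proved. Write $t=t_{k-1}$. By (4), $T_k\le t^2/2+t/\sqrt L$, so
$$12T_k+6/L\le6\big(t+1/\sqrt L\big)^2\le24t^2 .$$
It is now enough to show that $\sum_{i<k}h_i^2t_i^2\le2^{11}\sum_{i<k}H_{k,i}^2$.

Let $h(s)=h_i$ on $(t_{i-1},t_i]$ and $h(s)=h_0$ on $[0,h_0]$, and set $I(a)=\int_0^ah(s)s^2\,ds$. Since $t_i\le2t_{i-1}$ and $h$ is nonincreasing,
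$$\sum_{i<k}h_i^2t_i^2\le4I(t)\le256\,I(t/4).$$
If $(t_{i-1},t_i]$ meets $[0,t/4]$, then $t_i\le t/2$, and (4) gives $H_{k,i}\ge\frac38h_it_i$. This interval therefore contributes at most $h_i^2t_i^2\le\frac{64}9H_{k,i}^2$ to $I(t/4)$.

The interval $[0,h_0]$ contributes at most $h_0^4/3\le H_{k,0}^2/3$, because $H_{k,0}\ge h_0^2$ by (4). Hence $I(t/4)\le8\sum_{i<k}H_{k,i}^2$, as required. □

**Corollary 4.3.** *For $h_k=h_0(k+1)^{-\alpha}$, with $h_0\le1/\sqrt L$ and $\alpha\in[0,1]$, the order of $\mathrm{Err}_k$ as $k\to\infty$ is given by Figure 2.*

*Proof.* For $\alpha<1$, $t_k$ has order $k^{1-\alpha}$ and $h_i^2t_i^2$ has order $i^{2-4\alpha}$. For $\alpha=1$, $t_k$ has order $\log k$ and $\sum h_i^2t_i^2<\infty$. Insert these in $U_k$. □

### 4.2. Optimal schedules

**Proposition 4.4.** *Let $r_k>0$, with $kr_k$ nondecreasing and $\sum_{k\ge1}(kr_k)^{-2}\le(\sigma R)^{-2}$. There is a nonincreasing admissible schedule for which (A-SGD) satisfies, for all $k\ge1$,*
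$$\mathrm{Err}_k\le\frac72\max\Big\{\frac{LR^2}{k^2},\ r_k\Big\}.$$

*Proof.* Let $a_k=R^2/((k+1)r_{k+1})$. This sequence is nonincreasing, and $\sigma^2\sum a_k^2\le R^2$. Choose $h_k$ recursively as the largest number in $(0,1/\sqrt L]$ such that $h_kt_k\le a_k$. Then $h_k=\min\{1/\sqrt L,\,a_k/t_k\}$, which is nonincreasing.

It follows that $t_{k-1}\ge kh_{k-1}$, and so
$$t_{k-1}^2\ge\min\{k^2/L,\ ka_{k-1}\}=\min\{k^2/L,\ R^2/r_k\}.$$
The numerator in Proposition 4.1 is at most $\frac72R^2$. □

Combining Propositions 2.4, 3.2 and 4.4, and rescaling $r_k$ by a constant, we obtain the first line of Figure 1.

**Corollary 4.5.** *Let $r_k>0$ with $kr_k$ nondecreasing. The following are equivalent.*

1. *Some non-forgetting method with prescribed weights has $\mathrm{Err}_k=O(r_k)$.*
2. *(A-SGD) has $\mathrm{Err}_k=O(r_k)$ for some prescribed admissible schedule.*
3. *$\sum(kr_k)^{-2}<\infty$.*

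**Remark 4.6.** Condition (3) cannot be dropped. Running $n$ steps with the constant step $h^2=\min\{1/L,\,R/(\sigma n^{3/2})\}$ gives an error $O(LR^2/n^2+\sigma R/\sqrt n)$, by Proposition 4.1. Do this for $n=1,2,4,\dots$, each time from $x_0$, and output the result of the last completed run. This classical construction has $\mathrm{Err}_k=O(1/\sqrt k)$, but it resets old weights to zero. Dual averaging [Nes09] forgets gradually instead.

## 5. Adaptive weights: lower bound

The proof of Lemma 3.1 fails for adaptive weights, since the method can respond to the slope. We first show that every method pays for the distance which it travels under pure noise.

**Lemma 5.1.** *Let $e_i^0$ be independent and centered, with $\mathbb E|e_i^0|^2\le\sigma^2/2$. Let $\mathbb P_0$ be the law of a run in which $\tilde g_i=e_i^0$ for all $i$. Then every method satisfies*
$$\mathrm{Err}_k\ge\frac{\sigma}{4\sqrt k}\,\mathbb E_0|x_k|-\frac{\sigma^2}{16Lk}.$$

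*Proof.* Let $f(x)=\phi_\epsilon(|x|)$ with $\epsilon=\sigma/(2\sqrt k)$, and let $p=1/(2k)$. Return
$$\tilde g_i=e_i^0+\frac{B_i'}{p}\nabla f(y_i),$$
where the $B_i'$ are independent Bernoulli variables of mean $p$. This is unbiased, with variance at most $\sigma^2/2+\epsilon^2/p=\sigma^2$.

With probability at least $1/2$, we have $B_0'=\dots=B_{k-1}'=0$. Conditionally on this event, $x_k$ has its $\mathbb P_0$ law. Now apply (2). □

**Proposition 5.2.** *Every non-forgetting method on $\ell^2$, with adaptive and possibly randomized weights, satisfies*
$$\limsup_{k\to\infty}\ \sqrt{\frac{k}{\log\log k}}\ \mathrm{Err}_k\ \ge\ \frac{\sigma R}{111}.$$

*Proof.* Let $N\ge16$ be an integer, and set
$$J=8^N,\qquad K_j=(16N)^{j+1}\quad(0\le j\le J).$$
We show that, when $N$ is large enough in terms of $c,L,R,\sigma$, it is impossible to have
$$\mathrm{Err}_k\le\frac{\sigma R}{64}\sqrt{\frac Nk}\qquad\text{for all }k\in\{K_1,\dots,K_J\}. \tag{5}$$
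This proves the result, since $K_1\to\infty$, $\log\log K_J\le3N$ for large $N$, and $64\sqrt3<111$. Assume (5).

*Step 1: the noise.* Fix an orthonormal family consisting of vectors $u_j$, $j\ge1$, and $b_i$, $i\ge0$. For $1\le j\le J$, call $\{K_{j-1}\le i<K_j\}$ *phase $j$*, and set
$$p_j=\frac N{K_j},\qquad a_j=\frac{\sigma}{2\sqrt{p_j}},\qquad \epsilon_j=a_jp_j=\frac\sigma2\sqrt{\frac N{K_j}}.$$
For $i$ in phase $j$, let
$$e_i^0=a_jB_i\,(s_iu_j+s_i'b_i), \tag{6}$$
where $B_i$ is Bernoulli with mean $p_j$ and $s_i,s_i'$ are uniform signs, all independent. Outside the phases, $e_i^0=0$. Then $\mathbb E|e_i^0|^2\le\sigma^2/2$, and we define $\mathbb P_0$ as in Lemma 5.1.

Let $N_j$ be the number of nonzero responses in phase $j$. Let $\mathcal F_j$ be generated by the seed and the first $K_j$ responses. Define the *alarm* $A_j\in\mathcal F_j$ and its conditional probability by
$$A_j=\{\langle x_{K_j},u_j\rangle\ge R/2,\ N_j\le2N\},\qquad \pi_j=\mathbb P_0(A_j\mid\mathcal F_{j-1}).$$

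*Step 2: alarms occur under pure noise.* We claim that
$$\mathbb E_0\big[\min\{1,4^N\pi_j\}\big]\ge3/4. \tag{7}$$
Consider the objective $f_j(x)=\phi_{\epsilon_j}(\langle x,u_j\rangle-R)$. Its gradient is $\epsilon_j\tau(x)u_j$, with $|\tau|\le1$. Define the responses as follows.

- Before phase $j$, return $e_i^0+B_i'\nabla f_j(y_i)/p_j$, with independent Bernoulli variables $B_i'$ of mean $p_j$. The variance is at most $\sigma^2/2+\epsilon_j^2/p_j\le\sigma^2$.
- During phase $j$, return the right-hand side of (6), but draw the sign $s_i$ with conditional mean $\tau(y_i)$. The mean is $\nabla f_j(y_i)$, and the second moment is $\sigma^2/2$.
- After phase $j$, return exact gradients.

This is an admissible instance. Denote its law by $\mathbb P_j$, and let $G$ be the event that all the $B_i'$ vanish. Then $\mathbb P_j(G^c)\le p_jK_{j-1}=1/16$. The variable $N_j$ is binomial with mean at most $N$, so Chebyshev's inequality gives $\mathbb P_j(N_j>2N)\le1/16$.

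For large $N$ we have $\epsilon_j\le LR/2$ for all $j$. By (2), $f_j(x)\ge\epsilon_jR/4$ whenever $\langle x,u_j\rangle<R/2$. Markov's inequality and (5) then give $\mathbb P_j(\langle x_{K_j},u_j\rangle<R/2)\le1/8$. Altogether,
$$\mathbb P_j(A_j\mid G)\ge\mathbb P_j(A_j\cap G)\ge3/4 .$$

Conditionally on $G$, the seed and the responses before phase $j$ have their $\mathbb P_0$ law. During phase $j$, given the past, a zero response has the same probability under $\mathbb P_j$ and $\mathbb P_0$. Each of the four nonzero responses is at most twice as likely under $\mathbb P_j$. Since $N_j\le2N$ on $A_j$,
$$\mathbb P_j(A_j\mid G,\mathcal F_{j-1})\le\min\{1,2^{2N}\pi_j\}.$$
Taking expectations proves (7).

*Step 3: there are many alarms.* From now on we work under $\mathbb P_0$. The variable $Y=J^{-1}\sum_j\min\{1,4^N\pi_j\}$ lies in $[0,1]$ and has mean at least $3/4$. So $Y\ge1/2$ with probability at least $1/2$, and on this event
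$$\sum_j\pi_j\ge\tfrac12\,4^{-N}J=2^{N-1}.$$
Let $V=\sum_j\mathbf 1_{A_j}$. We have
$$\mathbb E_0\big[e^{-\mathbf 1_{A_j}}\mid\mathcal F_{j-1}\big]=1-(1-e^{-1})\pi_j\le e^{-\pi_j/2},$$
and therefore $\mathbb E_0[\exp(\frac12\sum_j\pi_j-V)]\le1$. By Markov's inequality, $V\ge\frac12\sum_j\pi_j-\log4$ with probability at least $3/4$. Combining the two events,
$$\mathbb P_0\big(V\ge2^{N-3}\big)\ge1/4. \tag{8}$$

*Step 4: each alarm leaves a permanent displacement.* Only the responses of phase $j$ have a component along $u_j$. On $A_j$, (1) and the Cauchy–Schwarz inequality give
$$\frac R2\le a_j\sum_{i\in\text{phase }j}B_i|H_{K_j,i}|\le\sqrt{2N}\,\Big(a_j^2\sum_{i\in\text{phase }j}B_iH_{K_j,i}^2\Big)^{1/2}.$$
Only the $i$-th response has a component along $b_i$. By (3),
$$|x_{K_J}|^2\ge\sum_i\langle x_{K_J},b_i\rangle^2=\sum_ja_j^2\sum_{i\in\text{phase }j}B_iH_{K_J,i}^2\ge\frac{c^2R^2}{8N}\,V .$$
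With (8), this yields $\mathbb E_0|x_{K_J}|\ge cR\,2^{N/2}/(32\sqrt N)$. Lemma 5.1 now gives
$$\sqrt{K_J}\ \mathrm{Err}_{K_J}\ge\frac{c\,\sigma R\,2^{N/2}}{128\sqrt N}-\frac{\sigma^2}{16L\sqrt{K_J}},$$
which contradicts (5) for large $N$. □

## 6. Adaptive weights: Lyapunov analysis

In this section we show that Proposition 5.2 is sharp. The method is plain SGD with averaging. It runs in stages, and its learning rate shrinks unless the iterates move farther than the noise can explain.

### 6.1. One stage

**Definition 6.1.** Let $n\ge1$ and $0<\gamma\le\bar\gamma\le1/(2L)$. A *stage* started at $z_0$ consists of the $2n$ steps $z_{i+1}=z_i-\gamma(\nabla f(z_i)+e_i)$. Set
$$\nu=n\gamma^2\sigma^2,\qquad Q=\frac1n\sum_{l=1}^n|z_{l+n}-z_l|^2,\qquad w=\frac1{n^2}\sum_{l=1}^n\sum_{i=l+1}^{l+n}z_i .$$
The stage is *quiet* if $Q\le60\nu$. The next stage starts at $z_{2n}$, with the learning rate $\gamma_+$ defined by
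$$n\gamma_+^2\sigma^2=\nu_+:=\min\Big\{n\bar\gamma^2\sigma^2,\ \frac\nu4+\frac Q{16}\Big\}. \tag{9}$$

Define the Lyapunov function before and after the stage, and the gain, by
$$E=|z_0-x^*|^2+8\nu,\qquad E_+=|z_{2n}-x^*|^2+8\nu_+,\qquad \Gamma=2\gamma\sum_{i=1}^{2n}\Delta(z_i).$$
Each $z_i$ has weight at most $1/n$ in $w$, so convexity gives
$$2n\gamma\,\Delta(w)\le\Gamma. \tag{10}$$

**Proposition 6.2.** *Conditionally on the history before the stage,*
$$\mathbb E\big[E_++\tfrac12\Gamma\big]\le E,\qquad \mathbb E\big[\Delta(w)\mathbf 1_{\mathrm{quiet}}\big]\le10\,\sigma\sqrt{E/n}.$$

*Proof.* For any $u$, convexity and smoothness give
$$f(z_{i+1})-f(u)\le\langle\nabla f(z_i),z_{i+1}-u\rangle+\frac L2|z_{i+1}-z_i|^2 .$$
Multiply by $2\gamma$ and substitute $\gamma\nabla f(z_i)=z_i-z_{i+1}-\gamma e_i$. Since $\gamma L\le1/2$, Young's inequality yields
$$2\gamma\big(f(z_{i+1})-f(u)\big)+|z_{i+1}-u|^2-|z_i-u|^2\le2\gamma^2|e_i|^2-2\gamma\langle e_i,z_i-u\rangle. \tag{11}$$

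Summing (11) with $u=x^*$, we obtain
$$\mathbb E\big[|z_{2n}-x^*|^2+\Gamma\big]\le|z_0-x^*|^2+4\nu, \tag{12}$$
and also $\mathbb E|z_i-x^*|^2\le E$ for all $i\le2n$.

Next, sum (11) over $l\le i<l+n$ with $u=z_l$, and use $f\ge f^*$. This gives $\mathbb E|z_{l+n}-z_l|^2\le2n\gamma\,\mathbb E[\Delta(z_l)]+2\nu$. Averaging over $l$, we get $\mathbb E[Q]\le\mathbb E[\Gamma]+2\nu$. By (9),
$$8\,\mathbb E[\nu_+]\le3\nu+\tfrac12\mathbb E[\Gamma].$$
Adding (12) proves the first inequality.

For the second, sum (11) over $l\le i<l+n$ with $u=x^*$, and average over $l$. Using $|a|^2-|b|^2\le2|a||a-b|$, convexity and the Cauchy–Schwarz inequality,
$$2n\gamma\,\Delta(w)\le2\sqrt Q\,\Big(\frac1n\sum_{l=1}^n|z_l-x^*|^2\Big)^{1/2}+\frac1n\sum_{l=1}^n\Big(2\gamma^2\sum_{i=l}^{l+n-1}|e_i|^2+2\gamma\Big|\sum_{i=l}^{l+n-1}\langle e_i,z_i-x^*\rangle\Big|\Big).$$
Multiply by $\mathbf 1_{\rm quiet}$ and take expectations. The three terms contribute at most $2\sqrt{60\nu E}$, $2\nu\le\sqrt{\nu E}$ and $2\sqrt{\nu E}$ respectively. For the last one we used the orthogonality of martingale differences. The total is at most $20\sqrt{\nu E}$, and we divide by $2n\gamma=2\sqrt{n\nu}/\sigma$. □

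### 6.2. Convergence in expectation

**Definition 6.3.** The method runs consecutive *epochs* $j=1,2,\dots$. The first starts at $0$, and each later one starts at the last SGD iterate of the previous one. For epoch $j$, set
$$n=2^j,\qquad M_j=\lceil\log_2(j+1)\rceil,\qquad \bar\gamma=\min\Big\{\frac1{2L},\ \frac R{\sigma\sqrt n}\Big\}.$$
The epoch consists of $3M_j$ stages, and its first learning rate is $2^{-M_j}\bar\gamma$. Its result $\hat x_j$ is defined as follows.

- If some stage uses $\gamma=\bar\gamma$, then $\hat x_j$ is the point $w$ of the first such stage.
- Otherwise, $\hat x_j$ is the mean of the points $w$ of the quiet stages. The proof below shows that there are at least $M_j$ of them.

The output $x_k$ is the result of the last epoch completed within $k$ steps, or $0$ if there is none.

**Proposition 6.4.** *This method is $1$-non-forgetting. There is a universal constant $C$ such that, for all $k\ge16$,*
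$$\mathrm{Err}_k\le C\Big(\sigma R\sqrt{\frac{\log\log k}{k}}+\frac{LR^2\log\log k}{k}\Big).$$

*Proof.* Consider an epoch in which no stage uses $\bar\gamma$, and write $M=M_j$. Let $q$ be the number of quiet stages among the first $3M-1$. By (9), each quiet stage among these multiplies $\nu$ by at least $1/4$, and each of the others multiplies it by at least $4$. The last stage still has $\gamma<\bar\gamma$, so
$$4^{-M}\,4^{(3M-1-q)-q}<1,$$
and hence $q\ge M$. Thus $\hat x_j$ is well defined.

The point $\hat x_j$ is a convex combination of SGD iterates from epoch $j$. In it, a gradient from an earlier epoch has weight equal to its learning rate. A gradient from epoch $j$ has weight between $0$ and its learning rate. So the weights are nonnegative and nondecreasing in $k$.

At the start of epoch $j$, we have $\nu\le4^{-M_j}R^2\le R^2/(j+1)^2$. Resetting the learning rate therefore raises the Lyapunov function by at most $8R^2/(j+1)^2$. Since $1+8\sum_{j\ge1}(j+1)^{-2}\le7$, the first inequality of Proposition 6.2 gives
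$$\mathbb E[E]\le7R^2\ \text{ at every stage},\qquad \mathbb E\Big[\sum_{\text{all stages}}\Gamma\Big]\le14R^2 .$$

We now use (10) in the first case of Definition 6.3, and convexity in the second. With sums over the stages of epoch $j$,
$$\Delta(\hat x_j)\le\frac1{2n\bar\gamma}\sum\Gamma+\frac1{M_j}\sum\Delta(w)\mathbf 1_{\rm quiet}.$$
By the second inequality of Proposition 6.2,
$$\mathbb E[\Delta(\hat x_j)]\le\frac{7R^2}{n\bar\gamma}+\frac{30\sqrt7\,\sigma R}{\sqrt n}\le\frac{14LR^2}{n}+\frac{87\sigma R}{\sqrt n}.$$

Finally, epoch $j$ takes $6M_j2^j$ steps, so the first epoch ends at $k=12$. If $j$ is the last epoch completed at time $k$, then $2^j\le k<24M_{j+1}2^j$. Hence $M_{j+1}=O(\log\log k)$ and $1/n=O(\log\log k/k)$. □

**Remark 6.5.** Propositions 5.2 and 6.4 give the second line of Figure 1. The term involving $L$ in Proposition 6.4 is of lower order, and we have not tried to accelerate it.

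## Appendix A. Proof of Proposition 4.1

The argument is that of [LO19]. Let
$$\mathcal E_k=t_{k-1}^2\Delta(x_k)+2|v_k-x^*|^2,\qquad g=\nabla f(y_k),$$
and let $\mathbb E_k$ denote expectation given the history before step $k$. By smoothness,
$$\mathbb E_k[\Delta(x_{k+1})]\le\Delta(y_k)-\Big(\frac{h_k}{\sqrt L}-\frac{h_k^2}2\Big)|g|^2+\frac{h_k^2\sigma^2}2 .$$
Convexity at $y_k$, applied to $x_k$ and $x^*$ with weights $1-\lambda_k$ and $\lambda_k$, gives
$$\Delta(y_k)\le(1-\lambda_k)\Delta(x_k)+\lambda_k\langle g,v_k-x^*\rangle .$$
From the update of $v_k$,
$$2\,\mathbb E_k|v_{k+1}-x^*|^2\le2|v_k-x^*|^2-2h_kt_k\langle g,v_k-x^*\rangle+\frac{h_k^2t_k^2}2\big(|g|^2+\sigma^2\big).$$
Multiply the first two inequalities by $t_k^2$ and add all three. Since $t_k^2\lambda_k=2h_kt_k$, $t_k^2(1-\lambda_k)\le t_{k-1}^2$ and $h_k\le1/\sqrt L$, we obtain
$$\mathbb E_k[\mathcal E_{k+1}]\le\mathcal E_k+h_k^2t_k^2\sigma^2 .$$
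Summing over $k$ and using $\mathcal E_0\le(h_0^2L/2+2)R^2\le\frac52R^2$ gives the result. □
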